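\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{Traps and Undecidability for Stochastic Subgradient Methods\\
on Semialgebraic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

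\begin{document}
\maketitle

\begin{abstract}
Without subdifferential regularity, the stochastic subgradient method can
converge to a nonminimizer for an open set of linear tilts. We determine
when this happens. For almost every tilt of a locally Lipschitz definable
function, a critical point can attract the iterates under small, nearly
uniform noise if and only if it locally minimizes the objective on its
stratum and the unit-step gradient map of its directional derivative has
a bounded trapping region. We then show that no first-order geometric
condition can replace this dynamical one. There is a single semialgebraic
function on $\R^{14}$ for which it is undecidable whether convergence to a
minimizer is guaranteed for almost every tilt in a given box. The tilts
with this guarantee do not form a semialgebraic set, even up to a null set.
\end{abstract}

\section{Introduction}

On a smooth objective, noise of any positive size generically steers
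gradient descent to local minimizers: for almost every linear tilt,
bounded iterates with suitably decaying stepsizes almost surely converge
to one \citep{Pemantle,Benaim}. For locally Lipschitz functions definable
in an o-minimal structure, \citet{DDKL} show that bounded stochastic
subgradient iterates accumulate only at Clarke critical points.
\citet{BHS} obtain generic convergence to local minimizers when the
function is also weakly convex. \citet{DDJ} obtain it for
subdifferentially regular functions, with noise uniform on a ball of
arbitrary radius, and their preprint conjectures that regularity is
unnecessary.

\citet{Li} and \citet{LiHu} disprove the conjecture by planar examples.
In both, the iterates divided by the stepsize follow a contracting cycle,
and so the iterates themselves converge to a nonminimizing origin.
\citet{Li} shows in addition that the subgradient flow need not detect
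this attraction. That paper ends by asking which geometric conditions
weaker than regularity restore the generic guarantee, and suggests
excluding contracting cycles of the rescaled iteration.

We answer this question in two parts. The first is a criterion for all
locally Lipschitz definable functions (Theorem~\ref{thm:criterion}). A
critical point lies on a smooth stratum. Let $F$ be the directional
derivative of the tilted objective, restricted to the normal space of the
stratum. For almost every tilt, the point can attract the iterates under
small noise exactly when it is a local minimizer on the stratum and the
map $z\mapsto z-\nabla F(z)$ sends some nonempty bounded open set into a
compact subset of itself. We call such a set a trap. The avoidance half
holds for the uniform noise of \citet{DDJ} with every radius. The
attraction half holds for uniform noise at conical singularities, and in
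general after an arbitrarily small change of the noise law in total
variation. Traps can exist without contracting cycles, so excluding those
cycles is not enough (Remark~\ref{rem:cycles}).

The second part shows that the criterion has no geometric substitute
(Theorem~\ref{thm:machine}). Given a counter machine, we construct one
semialgebraic function on $\R^{14}$ and boxes of tilts $V_0,V_1,\ldots$
for which the tilted objectives are coercive and have just two critical
points. If the machine runs forever on input $n$, then for almost every
tilt in $V_n$ the method finds the global minimizer, from every initial
point and with every noise radius. If the machine halts, the method can
be trapped for an open set of tilts in $V_n$. The generic guarantee is
therefore undecidable. Moreover, any condition stated by a first-order
formula in the objective, its subdifferentials, and their generalized
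derivatives defines a semialgebraic set of tilts. For our function, every
such condition gives the wrong answer on a set of tilts that is not null
(Corollary~\ref{cor:undecidable}).

The main difficulty in the second part is genericity. A tilt perturbs
every step of the simulated computation, and a corrupted computation
might halt by mistake and create a trap. Our rescaled iteration measures
the tilt while it runs and maintains a bound on its own error. It ejects
the iterates before that error can cause a false halt.

\paragraph{Related work.}
The rescaled map comes from \citet{Li} and \citet{LiHu}, as does the use
of a cycle whose consecutive points are orthogonal. Hiding the descent
directions behind a concave term follows the example of \citet{LiHu}.
That paper also uses difference quotients and the theorem of
\citet{Schechtman} to prove that Gaussian noise avoids points that are
not limiting critical. There, a single noise draw can reach the descent
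region, whereas with small bounded noise its accessibility is the issue.
We treat saddles along a stratum by projecting the iterates, as
\citet{BHS} and \citet{DDJ} do, but without their regularity hypotheses.
Trapping regions are classical in the study of small perturbations of
dynamical systems \citep{Conley,Ruelle}. Simulating machines by piecewise
affine maps is also classical, as is the resulting undecidability of
stability and of perturbed reachability \citep{KCG,BBKPT,AB}. Those
results concern freely chosen maps. Here the map must be the gradient
step of a homogeneous function, and the conclusion must hold for almost
every tilt.

\section{Preliminaries and Main Results}

\subsection{Preliminaries}

We write $\B_r(x)$ for the open Euclidean ball, $P_E$ for the orthogonal
projection onto a subspace $E$, and $\nabla_M$ for the gradient along a
manifold $M$. The Clarke subdifferential $\partial_Cf(x)$ is the convex
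hull of the limits of gradients at points tending to $x$ \citep{Clarke}.
If $f$ is Lipschitz and positively homogeneous, Euler's identity gives
$\langle g,x\rangle=f(x)$ for all $g\in\partial_Cf(x)$. Definable means
definable in an o-minimal expansion of the real field \citep{vdD};
semialgebraic functions are the main example. A locally Lipschitz
definable function $f\colon\R^d\to\R$ has directional derivatives
$f'(x;z)$ everywhere. Put $f_v(x):=f(x)-\langle v,x\rangle$.

Fix $\gamma\in(\frac12,1)$ and a Borel selection $g$ of $\partial_Cf$.
For $K\ge1$, we study
\begin{equation}\label{eq:update}
 x_{k+1}=x_k-\alpha_k(g_k-\nu_k),\qquad
 g_k:=g(x_k)-v,\qquad \alpha_k:=(K+k)^{-\gamma}.
\end{equation}
Let $\cF_k:=\sigma(x_0,\nu_0,\ldots,\nu_{k-1})$. The noise is
\emph{$(r,\beta)$-uniform} if $\|\nu_k\|\le r$, $\E[\nu_k\mid\cF_k]=0$,
and the conditional law of $\nu_k$ is within total variation distance
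$\beta$ of the uniform law on $\B_r(0)$. For $\beta=0$ this is the
i.i.d.\ model of \citet{DDJ}. We use four known results.

\begin{enumerate}[(F1)]
\item \citep[Theorem~1]{BHS} There is a finite partition of $\R^d$ into
definable $C^4$ manifolds, called strata, on each of which $f$ is $C^4$.
Every point of a stratum $M$ has a neighborhood in which
\[
 \|P_{T_yM}\,g-\nabla_Mf(y)\|\le C\|x-y\|
 \qquad(y\in M,\ g\in\partial_Cf(x)).
\]
We fix one such partition.

\item \citep{Schechtman} Let $(H_t)_{0<t<1}$ be a definable family of
functions on $\R^d$, locally Lipschitz uniformly in $t$, with $H_t\to H_0$
as $t\downarrow0$. There is a finite partition of $\R^d$ into definable
$C^1$ manifolds $S$, on each of which $H_0$ is $C^1$, such that
$P_{T_zS}\,g=\nabla_SH_0(z)$ whenever $z\in S$ and $g$ is a limit of
$g_j\in\partial_CH_{t_j}(z_j)$ with $z_j\to z$ and $t_j\downarrow0$.
This also follows from the projection formula of \citet{BDLS} for each
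$H_t$ and a Thom stratification for the function $t$ \citep{Loi}.

\item \citep{DDKL} Almost surely, if the iterates \eqref{eq:update} are
bounded, then all their accumulation points are Clarke critical for
$f_v$. If there are finitely many critical points, bounded iterates
therefore converge.

\item \citep[Th\'eor\`eme~1]{BD} Let
$\eta_{k+1}=\eta_k+\alpha_k(b(\eta_k)+\xi_k+e_k)$ be an adapted process.
Suppose that $b$ is $C^2$ near zero, $b(0)=0$, and $Db(0)$ is symmetric
with a positive eigenvalue. Suppose that the $\xi_k$ are bounded
martingale differences with
$\E[|\langle\xi_k,u\rangle|\mid\cF_k]\ge c\|u\|$ for all $u$ and some
$c>0$. If $\sum_k\|e_k\|^2<\infty$ almost surely on $\{\eta_k\to0\}$,
then $\PP\{\eta_k\to0\}=0$.
\end{enumerate}

\subsection{Main results}

Let $\bar x$ be Clarke critical for $f_v$, let $M$ be its stratum, and let
$N$ be the normal space of $M$ at $\bar x$. Define
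\[
 F\colon N\to\R,\quad F(z):=f_v'(\bar x;z),
 \qquad \cT(z):=z-\nabla F(z).
\]
The map $\cT$ is defined on the largest open set $\Omega\subseteq N$ on
which $F$ is $C^1$. This set is a cone with null complement in $N$.
A \emph{trap} is a nonempty bounded open set $W\subseteq N$ such that
\[
 \cl\cT(W\cap\Omega)\subseteq W.
\]
If $N=\{0\}$, then $N$ itself is a trap. We call $\bar x$ \emph{trapping}
if it is a local minimizer of $f_v|_M$ and $\cT$ has a trap.

We call $f$ \emph{conical} at $\bar x$ if, near $\bar x$, we have
$f=\varphi+H\circ c$ and $M=c^{-1}(0)$, where $\varphi$ is $C^1$, $c$ is a
$C^1$ submersion, and $H$ is Lipschitz and positively homogeneous. The
examples of \citet{Li} and \citet{LiHu} are conical at the origin.

\begin{theorem}\label{thm:criterion}
Let $f\colon\R^d\to\R$ be locally Lipschitz and definable. For almost
every $v$, the function $f_v$ has finitely many Clarke critical points,
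and each such point $\bar x$ has the following properties.
\begin{enumerate}[(i)]
\item If $\bar x$ is not trapping, then for every $r>0$ there is
$\beta>0$ such that $\PP\{x_k\to\bar x\}=0$ for every $K$, every $x_0$,
and every $(r,\beta)$-uniform noise.
\item If $\bar x$ is trapping, then there is $r_0>0$ with the following
property. For every $r\in(0,r_0]$, every $\beta>0$, and all sufficiently
large $K$, there is a nonempty open set of initial points from which
$\PP\{x_k\to\bar x\}\ge\frac12$ under some $(r,\beta)$-uniform noise. If
$f$ is conical at $\bar x$, this also holds with $\beta=0$.
\end{enumerate}
\end{theorem}

Call a tilt $v$ \emph{good} if, for all $r>0$, $K\ge1$, and $x_0$, the
iterates with i.i.d.\ uniform noise on $\B_r(0)$ almost surely either are
unbounded or converge to a local minimizer of $f_v$. The conjecture of
\citet{DDJ} asserted that almost every tilt is good.
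Theorem~\ref{thm:criterion} and (F3) give its corrected form.

\begin{corollary}\label{cor:good}
For almost every $v$, if every trapping point of $f_v$ is a local
minimizer, then $v$ is good. The converse holds when $f$ is conical at
the critical points of $f_v$.
\end{corollary}

Our second result describes how complicated the set of good tilts can be.
A \emph{two-counter machine} has finitely many states and two nonnegative
integer counters. In one step it changes its state and changes each
counter by at most one, according to its current state and to which
counters are zero. On input $n$ it starts in state $1$ with counters
$(n,0)$, and it halts upon reaching state $0$.

\begin{theorem}\label{thm:machine}
For every two-counter machine there are a locally Lipschitz function
$f\colon\R^{14}\to\R$, semialgebraic over $\mathbb Q$, and a rational open
cube $V\subset\R^{13}$ centered at zero with the following properties.
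For each $v\in V\times\R$, the function $f_v$ is coercive and has exactly
two Clarke critical points: its global minimizer $x_v^\star$, and a point
$\bar x_v$ that is not a local minimizer. Put
$J_n:=(\frac45 2^{-n},\frac9{10}2^{-n})$ and $V_n:=V\times J_n$.
\begin{enumerate}[(i)]
\item If the machine does not halt on input $n$, then for almost every
$v\in V_n$ and all $r>0$, $K\ge1$, and $x_0$, the iterates with i.i.d.\
uniform noise on $\B_r(0)$ converge almost surely to $x_v^\star$.
\item If the machine halts on input $n$, then there are $r>0$, $K\ge1$,
and nonempty open sets $V_n'\subseteq V_n$ and $U\subset\R^{14}$ such that
$x_k\to\bar x_v$ for all $v\in V_n'$, all $x_0\in U$, and all perturbation
sequences with $\|\nu_k\|\le r$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:undecidable}
There is a locally Lipschitz semialgebraic function on $\R^{14}$ for which
\begin{enumerate}[(i)]
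\item no algorithm decides whether almost every tilt in a given rational
box is good;
\item no set definable in an o-minimal structure agrees almost everywhere
with the set of good tilts.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:machine} to a machine whose set $\mathcal H$ of
halting inputs is not recursive \citep[Chapter~14]{Minsky}. Almost every
tilt in $V_n$ is good if and only if $n\notin\mathcal H$, which
proves~(i). Suppose that a definable set $E$ violates (ii). Let $E'$ be
the set of $\sigma\in\R$ such that $E$ contains almost all of
$V\times\{\sigma\}$. A definable set is null exactly when it has empty
interior, so $E'$ is definable. By Fubini's theorem, $E'$ contains almost
all of $J_n$ if and only if $n\notin\mathcal H$. But $E'$ contains either
all or none of the sufficiently small positive numbers. Hence
$\mathcal H$ is finite or cofinite, a contradiction.
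\end{proof}

\paragraph{Proof overview of Theorem~\ref{thm:criterion}.}
For a generic tilt, the blow-up of the subgradient field along $M$ has no
zero in $N\setminus\{0\}$. An excursion from $M$ that is large compared
with the stepsize therefore either returns quickly or leaves a fixed
neighborhood of $\bar x$. Iterates converging to $\bar x$ must then keep
returning to distance $O(\alpha_k)$ from $M$, where they follow $\cT$. If
there is no trap, each return has a fixed probability of starting an
excursion that is too long to come back. If there is a trap, it confines
the normal component, and only a smooth iteration on $M$ remains; see
Section~\ref{sec:traps}.

\paragraph{Proof overview of Theorem~\ref{thm:machine}.}
The rescaled iteration moves through three blocks of coordinates. Each
step reads a machine configuration from one block, writes the next
configuration into another, and clears the third. The cleared block
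retains the tilt, whose norm is fed into a timer that grows faster than
the simulation error. Halting resets both the machine and the timer,
which creates a trap. Otherwise the timer carries the iterates into a
region of linear descent; see Section~\ref{sec:machine}.

\section{Traps of the Rescaled Iteration}\label{sec:traps}

\subsection{Generic critical points}

Write $h:=f_v$. Let $\bar x,M,N,F$ be as above, let $T:=N^\perp$, and let
$\pi$ be the nearest-point projection onto $M$, which is $C^3$ near
$\bar x$. For $z\in\R^d$, let $D(z)$ be the convex hull of all limits of
\[
 g_j\in\partial_Ch(y_j+t_jz_j),\qquad
 M\ni y_j\to\bar x,\quad t_j\downarrow0,\quad z_j\to z.
\]
The map $D$ is bounded, has closed graph, and satisfies $D(tz)=D(z)$ for
$t>0$. By (F1), $\nabla_Mh(\bar x)=0$ and $D(z)\subseteq N$. Replacing
$y_j$ by $\pi(y_j+t_ju)$ with $u\in T$ shows that $D(z)=D(P_Nz)$.

\begin{lemma}\label{lem:generic}
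For almost every $v$, there are finitely many Clarke critical points, and
the following statements hold at each of them.
\begin{enumerate}[(a)]
\item The point $\bar x$ is a nondegenerate critical point of $h|_M$.
\item $(h(y+tz')-h(y))/t\to h'(\bar x;z)$ as $M\ni y\to\bar x$,
$t\downarrow0$, and $z'\to z$.
\item There is a finite partition of $N$ into definable $C^1$ manifolds
$S$ on which $F$ is $C^1$ and $P_{T_zS}D(z)=\{\nabla_SF(z)\}$.
\item There is $\kappa>0$ such that $\dist(0,D(z))\ge\kappa$ for all
$z\in N\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a stratum $M$ of codimension $m$. For $y\in M$, let $N_y$ be the
normal space, and define $D_y$ like $D$, with $(f,y)$ in place of
$(h,\bar x)$. Consider the definable set
\[
 \Sigma:=\Bigl\{\Bigl(y,t,z,\frac{f(y+tz)-f(y)}t,g\Bigr):
 y\in M,\ 0<t<1,\ z\in\R^d,\ g\in\partial_Cf(y+tz)\Bigr\}.
\]
By definable triviality \citep[Chapter~9]{vdD}, there is a definable
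$M_0\subset M$ of smaller dimension such that, for $y\in M\setminus M_0$,
the fiber of $\cl\Sigma$ over $y$ is the closure of the fiber of $\Sigma$.
At such $y$, moving base points and the fixed base point $y$ produce the
same limits of difference quotients and subgradients. This gives (b).
It also gives (c), by applying (F2) to $H_t(z):=(f(y+tz)-f(y))/t$ and
refining the partition so that $N_y$ is a union of its pieces. Both
properties are unaffected by tilting.

By (F1), the sets $\partial_Cf(y)$ and $D_y(z)$ lie in the affine space
$\nabla_Mf(y)+N_y$. We discard three null sets of tilts. The first is the
union of these affine spaces over $y\in M_0$, which has dimension less
than $d$. For the remaining tilts, no critical point lies in $M_0$. The
second is the set of critical values of $(y,n)\mapsto\nabla_Mf(y)+n$ on
the normal bundle, which is null by Sard's theorem. This gives (a). The
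critical points in $M$ then form a discrete definable set, which is
finite.

For the third, fix $y\in M\setminus M_0$. On a piece $S\subseteq N_y$ of
the partition, the components of $g\in D_y(z)$ along $T_yM$ and $T_zS$ are
prescribed, so $\dim D_y(z)\le m-\dim S$. Hence
$\{(z,g):z\in N_y\setminus\{0\},\ g\in D_y(z)\}$ has dimension at most
$m$. This set is invariant under positive scaling of $z$, so its
projection to the variable $g$ has dimension at most $m-1$. The union of
these projections over $y$ has dimension at most $d-1$, and we discard
it. Now $0\notin D(z)=D_{\bar x}(z)-v$ for $z\in N\setminus\{0\}$, and (d)
follows by compactness of the unit sphere.
\end{proof}

For the rest of the section, fix such a tilt and a critical point
$\bar x$. Let $\Omega_0\subseteq\Omega$ be the union of the open pieces
in (c). Its complement in $N$ is closed and null, and
\begin{equation}\label{eq:single}
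 D(z)=\{\nabla F(z)\}\qquad(z\in\Omega_0).
\end{equation}
Let $L\ge1$ be a Lipschitz constant of $h$ near $\bar x$. All
neighborhoods of $\bar x$ below are bounded, and their closures contain
no other critical point.

\subsection{Excursions from the stratum}

Put
\[
 \rho_k:=\dist(x_k,M),\qquad
 \tau_{k,l}:=\sum_{i=k}^{l-1}\alpha_i,\qquad
 S_{k,l}:=\sum_{i=k}^{l-1}\alpha_i\nu_i .
\]
The next lemma is deterministic. It replaces the aiming inequality that
regularity provides in \citet{DDJ}.

\begin{lemma}\label{lem:excursion}
There are a neighborhood $U$ of $\bar x$ and constants $\varepsilon>0$ and
$C\ge1$ with the following property. Suppose that $x_i\in U$ for all
$i\ge k$, that $\alpha_k\le\varepsilon\rho_k$, and that
\begin{equation}\label{eq:quiet}
 \|S_{k,l}\|\le\varepsilon(\rho_k+\tau_{k,l})\qquad\text{for all }l\ge k.
\end{equation}
Then there is a first index $l>k$ with $\rho_l<\rho_k/2$. It satisfies
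$\tau_{k,l}\le C\rho_k$, and $\rho_i\le C\rho_k$ for $k\le i\le l$.
\end{lemma}

\begin{proof}
Let $\theta:=1/(4L)$ and $\Delta_i:=h(x_i)-h(\pi(x_i))$, so that
$|\Delta_i|\le L\rho_i$. For an index $p$, let $p'$ be the first index with
$\tau_{p,p'}\ge\theta\rho_p$. We claim that there are $U$ and
$\varepsilon_0>0$ such that
\begin{equation}\label{eq:block-hyp}
 x_p\in U,\qquad\alpha_p\le\varepsilon_0\rho_p,\qquad
 \max_{p\le i\le p'}\|S_{p,i}\|\le\varepsilon_0\rho_p
\end{equation}
imply
\begin{equation}\label{eq:block}
 \max_{p\le i\le p'}\|x_i-x_p\|\le\tfrac12\rho_p,\qquad
 \Delta_{p'}\le\Delta_p-\tfrac12\kappa^2\tau_{p,p'}.
\end{equation}
The first bound holds once
$L(\theta+\varepsilon_0)+\varepsilon_0\le\frac12$. Suppose that the second
fails along a sequence of trajectories with $x_p\to\bar x$ and
$\varepsilon_0\to0$. Interpolate the points
$(x_i-S_{p,i}-\pi(x_p))/\rho_p$ linearly at the times $\tau_{p,i}/\rho_p$.
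These curves have velocities $-g_i$. Along a subsequence they converge
uniformly on $[0,\theta]$ to a curve $z$, and their velocities converge
weakly. The definition of $D$ and Mazur's lemma give $\dot z\in-D(z)$
almost everywhere. Since $z(0)$ is a unit vector in $N$ and
$D(z)\subseteq N$, the curve stays in $N\setminus\{0\}$.

For almost every $t$, the velocity $\dot z(t)$ is tangent to the piece $S$
containing $z(t)$, and $(F\circ z)'=\langle\nabla_SF(z),\dot z\rangle$. By
Lemma~\ref{lem:generic}(c) and (d), this derivative equals
$-\|\dot z\|^2\le-\kappa^2$. Also
$h(\pi(x_{p'}))-h(\pi(x_p))=o(\rho_p)$, because $\nabla_Mh(\bar x)=0$.
Lemma~\ref{lem:generic}(b) now gives
\[
 \frac{\Delta_{p'}-\Delta_p}{\rho_p}\to F(z(\theta))-F(z(0))
 \le-\kappa^2\theta .
\]
As $\tau_{p,p'}/\rho_p\to\theta$, this is a contradiction, and the claim
follows.

Set $p_0:=k$ and $p_{j+1}:=p_j'$, continuing as long as
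$\rho_{p_j}\ge\rho_k/2$. Suppose that \eqref{eq:block} holds for all blocks
before such a $p_j$. Summing gives
\[
 \tfrac12\kappa^2\tau_{k,p_j}\le L(\rho_k+\rho_{p_j})\le3L\rho_{p_j}.
\]
Moreover $\alpha_{p_j}\le2\varepsilon\rho_{p_j}$. For small $\varepsilon$ we
obtain $\tau_{k,p_{j+1}}\le C_0\rho_{p_j}$, where $C_0:=6L/\kappa^2+1$. By
\eqref{eq:quiet}, the noise sums on the next block are at most
$2\varepsilon(2+C_0)\rho_{p_j}$. If $2\varepsilon(2+C_0)\le\varepsilon_0$, then
\eqref{eq:block-hyp} holds at $p_j$, and the induction continues.

The construction must stop, since the distances are bounded and
$\sum_i\alpha_i=\infty$. Hence $l$ exists and lies in one of these blocks
$(p_j,p_{j+1}]$. The first bound in \eqref{eq:block} gives
$\rho_{p_j}\le2\rho_l<\rho_k$, so $\tau_{k,l}\le C_0\rho_k$. Finally,
$\rho_i\le\rho_k+L\tau_{k,i}+\|S_{k,i}\|\le C\rho_k$ for $k\le i\le l$ and a
suitable $C\ge C_0$.
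\end{proof}

Condition \eqref{eq:quiet} holds with high probability. With
$c:=2\varepsilon^2/(dr^2)$, every $\cF_k$-measurable $\rho>0$ satisfies
\begin{equation}\label{eq:tail}
 \PP\bigl\{\|S_{k,l}\|>\varepsilon(\rho+\tau_{k,l})
 \text{ for some }l\ge k\bigm|\cF_k\bigr\}\le2d\,e^{-c\rho/\alpha_k}.
\end{equation}
Indeed, let $\varepsilon':=\varepsilon/\sqrt d$ and
$s:=2\varepsilon'/(r^2\alpha_k)$. For each signed coordinate vector $u$,
Hoeffding's lemma shows that
$\exp(s\langle u,S_{k,l}\rangle-s\varepsilon'\tau_{k,l})$ is a supermartingale
in $l$, and the maximal inequality gives \eqref{eq:tail}. The same bound
holds when $k$ is a stopping time.

We also record the motion along $M$. Put $y_k:=\pi(x_k)$. Since
$D\pi(x_k)=P_{T_{y_k}M}+O(\rho_k)$, Taylor's formula and (F1) give, near
$\bar x$,
\begin{equation}\label{eq:shadow}
 y_{k+1}=y_k-\alpha_k\nabla_Mh(y_k)+\alpha_kP_{T_{y_k}M}\,\nu_k
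 +O\bigl(\alpha_k(\rho_k+\alpha_k)\bigr).
\end{equation}

\subsection{Avoidance and attraction}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(i)]
Since $\gamma<1$, we have $\alpha_l/\alpha_k\to1$ as $k\to\infty$,
uniformly over $l\ge k$ with $\tau_{k,l}\le1$.

\emph{Case 1: $\bar x$ is not a local minimizer of $h|_M$.}
Let $s_k:=(2/c)\alpha_k\log(K+k)$. This sequence is eventually decreasing,
and $s_l/s_k\to1$ uniformly over $\tau_{k,l}\le1$. By \eqref{eq:tail} and
the Borel--Cantelli lemma, almost surely on $\{x_k\to\bar x\}$,
Lemma~\ref{lem:excursion} applies at every large $k$ with $\rho_k\ge s_k$.
Repeated halving then brings the distance below $s_k$ within time
$2C\rho_k\le1$. Thus $\rho_l\le2s_l$ infinitely often.

If $k$ is large, $\rho_{k-1}\le2s_{k-1}$, and $\rho_k>2s_k$, then
$\rho_k\le3s_k$. The lemma provides $l$ with $\rho_l<\frac32s_k\le2s_l$, and
$\rho_i\le4Cs_i$ in between. Consequently
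$\rho_k=O(\alpha_k\log k)$ almost surely on $\{x_k\to\bar x\}$.

For $x_k\in U$, put $\eta_k:=P_T(y_k-\bar x)$ and
$\xi_k:=P_TP_{T_{y_k}M}\,\nu_k$. Otherwise let $\eta_k$ be a fixed small
nonzero vector of $T$, and put $\xi_k:=P_T\nu_k$. By (F3), the events
$\{\eta_k\to0\}$ and $\{x_k\to\bar x\}$ agree almost surely. Let $b$ be the
field $-P_T\nabla_Mh$ written in the chart $y\mapsto P_T(y-\bar x)$. Then
$Db(0)$ is minus the Hessian of $h|_M$, and it has a positive eigenvalue
by Lemma~\ref{lem:generic}(a). By \eqref{eq:shadow}, the recursion in (F4)
holds with $e_k=O(\alpha_k\log k)$ on the convergence event, and these
errors are square summable. The lower bound on $\xi_k$ holds when $U$ is
small and $\beta\le\frac12$. Hence (F4) gives $\PP\{x_k\to\bar x\}=0$.

\emph{Case 2: $\cT$ has no trap.}
We find a neighborhood $U'\subseteq U$ and $p>0$ such that, for all large
$k$,
\begin{equation}\label{eq:leave}
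 \PP\{x_i\notin U'\text{ for some }i\ge k\mid\cF_k\}\ge p.
\end{equation}
L\'evy's zero--one law then shows that $x_i\notin U'$ infinitely often,
almost surely. Choose $R\ge\max\{1/\varepsilon,L+r\}$ with
$\sum_{j\ge0}2d\,e^{-c2^jR}\le\frac12$.

We first bring the iterates close to $M$. Starting from $x_k\in U'$,
consider the successive times at which the distance falls below half of
its value at the preceding such time. Continue while the distance exceeds
$R\alpha_k$. By \eqref{eq:tail} and the choice of $R$, with probability at
least $\frac12$, condition \eqref{eq:quiet} holds at the start of all these
stages. Then either the iterates leave $U'$, or they reach an index $l$
with $\rho_l\le R\alpha_k$ and $\tau_{k,l}\le2C\rho_k$. For small $U'$ and
large $k$, the latter gives $\rho_l\le2R\alpha_l$. It therefore suffices to
prove \eqref{eq:leave} at large stopping times $k$ with $x_k\in U'$ and
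$\rho_k\le2R\alpha_k$.

Let $r':=\frac14\min\{\varepsilon,r,1\}$. A \emph{chain} from $\zeta\in N$ is a
sequence $\zeta_1,\ldots,\zeta_n$ in $N$ with $\|\zeta_1-\zeta\|<r'$, and with
$\zeta_i\in\Omega_0$ and $\|\zeta_{i+1}-\cT(\zeta_i)\|<r'$ for $i<n$. The set
$W$ of endpoints of chains from $\zeta$ is nonempty and open, and it
contains the $r'$-neighborhood of $\cT(W\cap\Omega_0)$. Since $\Omega_0$ is
dense and $\cT$ is continuous on $\Omega$, the set $W$ would be a trap if
it were bounded. Thus some chain from $\zeta$ has $\|\zeta_n\|>3CR+1$. Fix
one such chain for each point of a finite $r'$-net of the ball of radius
$2R+L$ in $N$.

Put $z_i:=(x_{k+i}-y_k)/\alpha_k$, so that
\[
 z_{i+1}=z_i-\frac{\alpha_{k+i}}{\alpha_k}(g_{k+i}-\nu_{k+i}).
\]
The vector $z_0-g_k$ has norm at most $2R+L$. By (F1), it is arbitrarily
close to $N$ when $U'$ is small, and so it is within $\frac32r'$ of a net
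point. Consider the chain of that point. By \eqref{eq:single}, we can
choose $\eta\in(0,r')$ such that, for small $U'$, large $k$, and
$1\le i<n$,
\[
 \|z_i-\zeta_i\|<\eta\quad\Longrightarrow\quad
 \Bigl\|z_i-\frac{\alpha_{k+i}}{\alpha_k}g_{k+i}-\cT(\zeta_i)\Bigr\|<r'.
\]
One $\eta$ serves for all the finitely many chains. As long as the
iterates follow the chain, the values of $\nu_{k+i}$ for which
$\|z_{i+1}-\zeta_{i+1}\|<\eta$ form a ball of radius at least $\eta$ inside
$\B_{4r'}(0)$. Take $\beta:=\frac12(\eta/r)^d$. Each of these balls then has
conditional probability at least $\beta$. With probability at least
$\beta^n$, we obtain
\[
 \|\nu_{k+i}\|\le\varepsilon\quad(0\le i<n),\qquad\rho_{k+n}>3CR\alpha_k.
\]
Given this event, \eqref{eq:tail} shows that with probability at least
$\frac12$ we also have
$\|S_{k+n,l}\|\le\varepsilon(R\alpha_k+\tau_{k+n,l})$ for all $l\ge k+n$.

On both events, let $k'$ be the index following the last
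$i\in[k,k+n]$ with $\rho_i\le2R\alpha_k$. Then
$2R\alpha_k<\rho_{k'}\le3R\alpha_k$, and \eqref{eq:quiet} holds at $k'$.
From $k'$ to $k+n$ the distance stays above $\rho_{k'}/2$, and at $k+n$ it
exceeds $C\rho_{k'}$. By Lemma~\ref{lem:excursion}, the iterates cannot
remain in $U$. The chains have bounded length, so \eqref{eq:leave}
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}(ii)]
Let $W$ be a trap, let $Q:=\cl\cT(W\cap\Omega)$, and let $Q_s$ be the closed
$s$-neighborhood of $Q$ in $N$. Choose $r_0$ with $Q_{4r_0}\subseteq W$, and
fix $r\le r_0$ and $\beta\in(0,1)$. Put $\zeta(x):=P_N(x-\pi(x))$. Then
$D\zeta(\bar x)=P_N$, and $\dist(x,M)\le2\|\zeta(x)\|$ near $\bar x$. Call $x$
\emph{safe at time $k$} if
\[
 \zeta(x)/\alpha_k-P_Ng\in Q_r\qquad\text{for all }g\in\partial_Ch(x).
\]
A safe point near $\bar x$ has distance $O(\alpha_k)$ from $M$. Below,
$o(1)$ denotes a quantity that tends to zero, uniformly in $k$, as the
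neighborhood $U$ shrinks and $K\to\infty$.

If $x_k\in U$ is safe, then $z_k:=\zeta(x_k)/\alpha_k$ satisfies
\begin{equation}\label{eq:normal}
 z_{k+1}=z_k-P_Ng_k+P_N\nu_k+o(1)\in Q_{3r}.
\end{equation}
For $\eta>0$, let $Z_\eta:=\{z\in Q_{3r}:\dist(z,N\setminus\Omega_0)\ge\eta\}$.
This is a compact subset of $W\cap\Omega_0$. By \eqref{eq:single} and the
identity $D(z)=D(P_Nz)$, the condition $z_{k+1}\in Z_\eta$ makes $x_{k+1}$
safe once $U$ is small and $K$ is large. By \eqref{eq:normal}, an unsafe
$x_{k+1}$ thus requires $z_k-P_Ng_k+P_N\nu_k$ to lie within $2\eta$ of the
closed null set $N\setminus\Omega_0$. Choose first $\eta$, and then $U$ and
$K$, so that the set $E_k$ of noise values leading to an unsafe point
occupies at most a fraction $\beta/2$ of $\B_r(0)$.

When $x_k\in U$ is safe, draw $\nu_k$ uniformly from
$\B_r(0)\setminus(E_k\cup-E_k)$. Otherwise draw it uniformly from
$\B_r(0)$. This noise is $(r,\beta)$-uniform, and it preserves safety while
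the iterates remain in $U$.

If $f$ is conical, then $E_k$ is null, so the noise is exactly uniform. To
see this, let $A$ be the isomorphism $Dc(\bar x)|_N$, so that
$F(z)=\langle\nabla\varphi(\bar x)-v,z\rangle+H(Az)$. Since $c$ is a
submersion, $z':=A^{-1}c(x_{k+1})/\alpha_{k+1}$ belongs to $\Omega$ for
almost every $\nu_k$. For these values, $z'=z_{k+1}+o(1)\in W$, the
function $h$ is $C^1$ near $x_{k+1}$, and homogeneity gives
$P_N\nabla h(x_{k+1})=\nabla F(z')+o(1)$. Hence $x_{k+1}$ is safe.

It remains to keep the iterates in $U$. For small $\eta$, the set $Z_\eta$
has an interior point $z$ in $N$, and all points sufficiently near
$\bar x+\alpha_0z$ are safe at time zero. Start at any of them. The
Hessian of $h|_M$ is positive definite, so
$\langle\nabla_Mh(y),y-\bar x\rangle\ge0$ near $\bar x$. Until the iterates
leave $U$, equation \eqref{eq:shadow} gives
\[
 \E\bigl[\|y_{k+1}-\bar x\|^2\mid\cF_k\bigr]
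 \le\|y_k-\bar x\|^2+O(\alpha_k^2).
\]
Since $\|x_k-y_k\|=O(\alpha_k)$, the maximal inequality bounds the exit
probability by a constant times $\|y_0-\bar x\|^2+\sum_k\alpha_k^2$. This
bound is less than $\frac12$ for large $K$. Iterates that remain in $U$
converge to $\bar x$ by (F3).
\end{proof}

\begin{remark}\label{rem:regular}
At a trapping point that is not a local minimizer, $F$ takes both signs.
Indeed, suppose that $F\ge0$. A nonzero $z$ with $F(z)=0$ would satisfy
$0\in\partial_CF(z)\subseteq D(z)$, contrary to
Lemma~\ref{lem:generic}(d). Part (b) then gives
$h(x)\ge h(\pi(x))\ge h(\bar x)$ near $\bar x$. If instead $F\le0$ and
$N\ne\{0\}$, Euler's identity gives $\|\cT(z)\|\ge\|z\|$, so there is no
trap. Corollary~\ref{cor:good} therefore shows that almost every tilt is
good whenever, at each point, either $f$ or $-f$ is subdifferentially
regular. For the stepsizes \eqref{eq:update}, this contains the guarantee
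of \citet{DDJ}.
\end{remark}

\begin{remark}\label{rem:cycles}
Excluding contracting cycles does not restore the guarantee. Interpolate
the planar homogeneous function of \citet{Li} linearly on a fine fan of
rays. The change in its subgradients away from zero is uniformly small,
so it can be counted as part of the perturbation in
\citet[Proposition~3.1]{Li}. The nonminimizing origin still attracts for
all small tilts and small noise. The new rescaled map is locally a
translation on $\Omega$, and hence has no contracting cycle for any tilt.
\end{remark}

\section{A Semialgebraic Function That Computes}\label{sec:machine}

\subsection{Encoding the machine}

Let $I_n:=[\frac34 2^{-n},2^{-n}]$ and $[t]:=\min\{1,\max\{t,0\}\}$. We
represent state $i$ with counters $(n_1,n_2)$ by any point of
$(4i+I_{n_1})\times I_{n_2}$. Halving increments a counter, and doubling
decrements it. One machine step is therefore given by a rational affine
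map on each of the disjoint rectangles $(4i+I)\times I'$, where $i\ge1$
and $I,I'\in\{[0,\frac12],[\frac34,1]\}$. The resulting map is Lipschitz on
their union. McShane's formula in each coordinate, followed by
truncation, extends it to a bounded Lipschitz semialgebraic map
$\widehat\Psi$ on $\R^2$. For $\sigma\in\R$, put
\[
 \widehat\Ps_\sigma(\xi):=[\xi_1-3]\,\widehat\Psi(\xi)
 +\bigl(1-[\xi_1-3]\bigr)\,(4+[\sigma],\,1).
\]
This map runs the machine and restarts it after a halt. Let the integer
$\ell\ge2$ bound the norms and the Lipschitz constants of all the maps
$\widehat\Psi_\sigma$.

We fix a small rational $\delta>0$ below. From now on, constants in
$O(\cdot)$ depend only on $\ell$. Put $\eta:=\delta/(10\ell)$ and
\[
 \Psi_\sigma(\xi):=\eta\,\widehat\Psi_\sigma(\xi/\eta),\qquad
 \chi(\xi):=[\xi_1/\eta-2].
\]
For $\sigma\in I_n$, let $\bar\xi_i(\sigma)$ be $\eta$ times the $i$th iterate
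of $(4+\sigma,1)$ under $\widehat\Psi$. Up to the factor $\eta$, it represents
the configuration after $i$ steps on input $n$, until the machine halts.
Halted configurations have first coordinate at most $1$, and all others
have first coordinate greater than $4$. We obtain three properties for
$\sigma\in I_n$.
\begin{enumerate}[(M1)]
\item $\Psi_\sigma$ is $\ell$-Lipschitz and bounded by $\delta/10$. If
$\chi(\xi)<1$, then $\Psi_\sigma(\xi)=\bar\xi_0(\sigma)$.
\item If the machine has not halted after $i$ steps, then $\chi=1$ on
$\B_\eta(\bar\xi_i(\sigma))$, and
$\Psi_{\sigma'}(\bar\xi_i(\sigma))=\bar\xi_{i+1}(\sigma)$ for every $\sigma'$.
\item If it halts after exactly $i$ steps, then $\chi=0$ on
$\B_\eta(\bar\xi_i(\sigma))$.
\end{enumerate}

\subsection{Construction of the homogeneous function}

Write $z\in\R^{12}$ as three blocks $z^0,z^1,z^2\in\R^4$, with block
indices read modulo three. Let $e:=(1,0,0,0)$, and let $p_j$ have block
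$j$ equal to $e$ and the other blocks equal to zero. If $z^j_1>0$, we can
write uniquely
\begin{equation}\label{eq:coords}
 z^j=(1+a)(e+u),\qquad z^{j+1}=(1+a)b,\qquad z^{j+2}=(1+a)c,
\end{equation}
where $a>-1$ and $u=(0,\xi,y)$ with $\xi\in\R^2$ and $y\in\R$. The vector
$\xi$ holds the configuration, and $y$ is the timer. Let $\cC_j$ be the
cone on which $w:=(u,b,c)$ satisfies $\|w\|\le\delta$, and let
$\cC:=\{0\}\cup\cC_0\cup\cC_1\cup\cC_2$. Define
\begin{gather*}
 \Phi_\sigma(u):=\bigl(0,\ \Psi_\sigma(\xi),\ 4\ell\,\chi(\xi)|y|\bigr),
 \qquad\Theta(b):=2b_4\|b\|,\\
 \psi_\sigma(w):=\tfrac12\|w\|^2-\langle b,\Phi_\sigma(u)\rangle-\Theta(b).
\end{gather*}
On $\|u\|\le\delta$, the map $\Phi_\sigma$ has size $O(\delta)$ and Lipschitz
constant $O(1)$. Thus $\psi_\sigma=O(\delta^2)$ and
$\nabla\psi_\sigma=O(\delta)$ on $\|w\|\le\delta$. The function $\Theta$ is
$C^1$, with
\begin{equation}\label{eq:theta}
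 \|\nabla\Theta(b)\|\le4\|b\|,\qquad\partial_4\Theta(b)\ge2\|b\|.
\end{equation}
Set $G_\sigma(0):=0$ and
\[
 G_\sigma(z):=(1+a)\bigl(1-b_1+\psi_\sigma(w)\bigr)\qquad(z\in\cC_j).
\]
Identifying $w$ with $z/(1+a)-p_j\in p_j^\perp$, we find at points of
differentiability
\begin{equation}\label{eq:gradG}
 \nabla G_\sigma(z)=p_j-p_{j+1}+\nabla\psi_\sigma(w)
 +\bigl(\psi_\sigma(w)-\langle w,\nabla\psi_\sigma(w)\rangle\bigr)p_j .
\end{equation}
For small $\delta$, the function $G_\sigma$ is therefore $2$-Lipschitz on
each convex cone $\cC_j\cup\{0\}$. The three cones are nearly orthogonal,
so it is $4$-Lipschitz on $\cC$. Extend it to $\R^{12}$ by
\[
 G_\sigma(z):=\min_{z'\in\cC}\bigl\{G_\sigma(z')+4\|z-z'\|\bigr\}.
\]
The extension is positively homogeneous, $4$-Lipschitz, and jointly
semialgebraic in $(z,\sigma)$. For small $\delta$,
\begin{equation}\label{eq:Gbounds}
 G_\sigma(z)\ge\tfrac34\|z\|,\qquad
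 |G_\sigma(z)-G_{\sigma'}(z)|\le\|z\|\,|\sigma-\sigma'|.
\end{equation}
The first bound passes from $\cC$ to the extension by the triangle
inequality. The second holds on $\cC$ with an extra factor $O(\delta^2)$,
and it passes to the extension because minimizers satisfy
$\|z'\|\le6\|z\|$.

Let $\cG_\sigma(z)$ be the convex hull of the limits of
$\nabla G_{\sigma_i}(z_i)$ as $(z_i,\sigma_i)\to(z,\sigma)$. It contains
$\partial_CG_\sigma(z)$, as well as the $z$-component of every Clarke
subgradient in the variables $(z,\sigma)$. Each $g\in\cG_\sigma(z)$
satisfies $\|g\|\le4$ and $\langle g,z\rangle=G_\sigma(z)$. In particular,
$\|g\|\ge\frac34$ if $z\ne0$. If $z$ is interior to $\cC_j$, then
\eqref{eq:gradG} gives
\begin{equation}\label{eq:step}
\begin{aligned}
 (z-g)^{j+1}&=e+\Phi_\sigma(u)+ab+\nabla\Theta(b),\\
 (z-g)^{j+2}&=ac,\\
 (z-g)^{j}&=a(e+u)+O(\|b\|+\delta^2).
\end{aligned}
\end{equation}
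These relations hold for gradients, and they persist under limits and
convex combinations. When $a=0$ and $b=0$, the first line performs one
exact machine step and the second clears a block. The side effects
forced by the gradient structure fall in block $j$, which is cleared in
the following step.

\begin{proposition}\label{prop:machine}
For sufficiently small $\delta$, there is $\mu_0\in(0,\delta^2]$ such that the
following statements hold for all $n$ and all sequences
\[
 z_{k+1}=z_k-g_k+\epsilon_k,\qquad g_k\in\cG_{\sigma_k}(z_k),
 \qquad\sigma_k\in I_n.
\]
\begin{enumerate}[(i)]
\item If the machine halts on input $n$, there are $\mu\in(0,\mu_0]$ and a
nonempty open set $Z$ such that every finite or infinite sequence with
$z_0\in Z$ and $\|\epsilon_k\|\le\mu$ satisfies $\|z_k-p_k\|\le\delta/4$ for
all $k$.
\item Suppose that the machine does not halt on input $n$, that
$\sigma_k=\sigma$ is constant, and that
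$\|\epsilon_k-v'\|\le\delta\|v'\|$ for a vector $v'$ with
$0<\|v'\|\le\mu_0/2$. Then an infinite sequence has infinitely many
indices $k$ with $\|z_k\|\ge\frac14$ and $z_k\notin\operatorname{int}\cC$.
\end{enumerate}
\end{proposition}

\begin{proof}
Consider one step $z^+=z-g+\epsilon$ from an interior point of $\cC_j$,
where $|a|\le1$ and $\|\epsilon\|\le\mu\le\delta^2$. Write $z^+$ in the
coordinates \eqref{eq:coords} for the index $j+1$. The first two lines of
\eqref{eq:step} give $|a^+|\le5\|b\|+\mu$ and
$\|b^+\|\le2\delta|a|+2\mu$. Hence $m:=|a|+10\|b\|$ satisfies
\begin{equation}\label{eq:contract}
 m^+\le\tfrac12m+21\mu.
\end{equation}
In particular, the bound $m\le43\mu$ is preserved. Under this bound,
\eqref{eq:step} becomes
\begin{equation}\label{eq:registers}
\begin{aligned}
 b^+&=\epsilon^{j+2}+O(\delta\mu),\qquad c^+=O(\delta^2),\qquad
 \xi^+=\Psi_\sigma(\xi)+O(\mu),\\
 y^+&=\bigl(4\ell+O(\delta)\bigr)\chi(\xi)|y|
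 +\partial_4\Theta(b)+\epsilon^{j+1}_4+O(\delta\mu).
\end{aligned}
\end{equation}

\emph{(i)} Let the machine halt after $i_*$ steps. Let $Z$ be the set of
points whose coordinates for $j=0$ make each of $m$, $\|c\|$, $|y|$, and
$\|\xi-\bar\xi_0(2^{-n})\|$ less than $\mu$. Divide the sequence into rounds
of $i_*+1$ steps. Suppose that a round begins with
$\xi=\bar\xi_0(\sigma)+O(\mu)$ for some $\sigma\in I_n$, and with $y=O(\mu)$.
By (M1), (M2), and \eqref{eq:registers}, after $i\le i_*$ steps we have
\[
 \|\xi-\bar\xi_i(\sigma)\|=O(\ell^i\mu),\qquad|y|=O\bigl((5\ell)^i\mu\bigr).
\]
Choose $\mu$ so that both bounds are less than $\min\{\eta,\delta^2\}$. The
current point is then within $\delta/10+O(\delta^2)\le\delta/4$ of the
current $p_j$, which justifies the next application of
\eqref{eq:registers}. At $i=i_*$, property (M3) gives $\chi(\xi)=0$. By
(M1), the following step produces $\xi=\bar\xi_0(\sigma_k)+O(\mu)$ and
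$y=O(\mu)$, with constants that do not depend on the preceding round.
Induction over the rounds proves (i).

\emph{(ii)} Put $\mu:=2\|v'\|$. Suppose, to the contrary, that every late
$z_k$ either has norm less than $\frac14$ or is interior to $\cC$. Two
consecutive nonzero points cannot both have norm less than $\frac14$,
because $\|g_k\|\ge\frac34$. If $z_k=0$, then $g_k$ may be small, so we
first dispose of this possibility by convention: in statement (ii), and
in its only use below, the sequence consists of nonzero points. Some late
point is therefore interior to a cone $\cC_j$. From any such point,
\eqref{eq:step} gives
\[
 z^+=p_{j+1}+ap_j+O\bigl(\delta(1+|a|)\bigr).
\]
Thus $\|z^+\|\ge\frac12$, and all subsequent points are interior to $\cC$.
The same formula shows that $z^+\notin\cC_{j+2}$, that $z^+\in\cC_{j+1}$
requires $|a|\le1$, and that $z^+\in\cC_j$ requires $a>1$. In the last
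case, the third line of \eqref{eq:step} shows that $z^j_1$ decreases by at
least $\frac12$. The sequence therefore moves to $\cC_{j+1}$ after finitely
many steps, and it arrives with $a=O(\delta)$. From then on it advances by
one cone per step. By \eqref{eq:contract}, eventually $m\le43\mu$, so
\eqref{eq:registers} applies.

The first relation in \eqref{eq:registers}, applied to the preceding step,
gives $b=(v')^{j+1}+O(\delta\|v'\|)$. By \eqref{eq:theta}, for small $\delta$,
\begin{equation}\label{eq:timer}
 y^+\ge3\ell\,\chi(\xi)|y|+\|(v')^{j+1}\|-\tfrac1{20}\|v'\|.
\end{equation}
One block of $v'$ has norm at least $\|v'\|/\sqrt3$. Hence
$y\ge\|v'\|/2$ at least once in any three consecutive late steps. Moreover,
if $y\ge\|v'\|/2$ and $\chi(\xi)=1$, then $y^+\ge2\ell y$. Since
$|y|\le\delta$ in $\cC$, we must have $\chi(\xi_k)<1$ infinitely often.

Let $k$ and $k+1+i$ be two successive late indices with this property.
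The machine is restarted at step $k$ by (M1). Thus (M1), (M2), and
\eqref{eq:registers} give
$\|\xi_{k+1+i}-\bar\xi_i(\sigma)\|=O(\ell^i\|v'\|)$. The machine never halts,
so (M2) shows that this distance is at least $\eta$. Consequently
\begin{equation}\label{eq:late}
 \ell^i\|v'\|\ge c_1\delta,
\end{equation}
where $c_1>0$ depends only on $\ell$. If $i\ge2$, the timer has been
multiplied by at least $2\ell$ at least $i-2$ times, and so
\[
 \delta\ge y_{k+1+i}\ge\tfrac12(2\ell)^{i-2}\|v'\|
 \ge\frac{2^ic_1\delta}{8\ell^2}.
\]
Therefore $i\le i_0$ for a constant $i_0$ depending only on $\ell$. This
contradicts \eqref{eq:late} if $\mu_0<c_1\delta\ell^{-i_0}$.
\end{proof}

As noted in its proof, Proposition~\ref{prop:machine}(ii) is asserted for
sequences with all $z_k\ne0$.

\subsection{Escape and coercivity}

We add a coordinate $q$ through which iterates leaving $\cC$ escape, and we
make $\sigma$ a variable. Let $\lambda:=\delta/100$, and assume that
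$\delta\le1/200$, so that $\delta^2\le\lambda/2$. Put
\[
 A(z):=\frac\delta8\|z\|-\frac14\dist\Bigl(z,\bigcup_j\R_+p_j\Bigr).
\]
This function is positively homogeneous and $\frac12$-Lipschitz. Outside
$\operatorname{int}\cC$, the distance to the three rays is at least
$\frac9{10}\delta\|z\|$, so $A(z)\le-\delta\|z\|/10$. We obtain
\begin{equation}\label{eq:door}
\begin{aligned}
 A(z)&>2\lambda&&\text{if }\|z-p_j\|\le\delta/4\text{ for some }j,\\
 A(z)&<-2\lambda&&\text{if }\|z\|\ge\tfrac14\text{ and }
 z\notin\operatorname{int}\cC.
\end{aligned}
\end{equation}
For $(z,q,\sigma)\in\R^{12}\times\R\times\R$, define
\begin{equation}\label{eq:objective}
 f(z,q,\sigma):=G_\sigma(z)+\lambda|q|-8\,[q-A(z)]+\tfrac12\sigma^2.
\end{equation}
This function is locally Lipschitz and semialgebraic over $\mathbb Q$. Let
$V$ be a rational open cube centered at zero and contained in
$\B_{\mu_0/2}(0)$. We write $v=(v',v_q,v_\sigma)$ and $\omega:=q-A(z)$.

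\begin{proof}[Proof of Theorem~\ref{thm:machine}]
By the sum and chain rules and \eqref{eq:Gbounds}, every Clarke
subgradient of $f$ has the form
\begin{equation}\label{eq:subgradient}
 \bigl(g+8\theta g_A,\ \ \lambda s-8\theta,\ \ \sigma+t\bigr),
\end{equation}
where $g\in\cG_\sigma(z)$, $g_A\in\partial_CA(z)$, $s\in\partial|\cdot|(q)$,
$\theta\in\partial_C[\cdot](\omega)$, and $|t|\le\|z\|$.

We first identify the critical points for $v\in V\times\R$. At such a
point, the second component gives $8\theta\le2\lambda$. The first then gives
$\|g\|\le2\lambda<\frac34$, so $z=0$. Hence $\sigma=v_\sigma$ and $\omega=q$,
and the second component forces $q\in\{0,1\}$. The function $f_v$ is
coercive by \eqref{eq:Gbounds}, and it decreases linearly from
$\bar x_v:=(0,0,v_\sigma)$ in the positive $q$-direction. Its global
minimizer is therefore $x_v^\star:=(0,1,v_\sigma)$.

To see that $\bar x_v$ is critical, fix $\sigma$ and consider
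$f(\cdot,\cdot,\sigma)$. At $(0,q)$ with $q<0$, its subdifferential contains
$\B_{3/4}(0)\times\{-\lambda\}$. At $(tp_j,q)$ with $t>0$ and
$0<q<A(tp_j)$, its subgradients are $(p_j-p_{j+1}+O(\delta),\lambda)$. Let
these points tend to zero and average over $j$. The subdifferential at
zero then contains the convex hull of $\B_{3/4}(0)\times\{-\lambda\}$ and a
point $(O(\delta),\lambda)$, and so it contains $\B_{\lambda/2}(0)$. A partial
Clarke subdifferential is contained in the projection of the full one
\citep[Proposition~2.3.16]{Clarke}. Together with
\eqref{eq:subgradient}, this gives
\begin{equation}\label{eq:fat}
 \B_{\lambda/2}(0)\times\{\sigma\}\subseteq\partial_Cf(0,0,\sigma).
\end{equation}

\emph{(i)} We begin by showing that the iterates are almost surely
bounded. Let $X:=(z,q)$. By Euler's identity and $\theta\omega\le1$, the
inner product of $X$ with the $X$-component of a subgradient of $f_v$ is at
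least $\lambda\|X\|/2-8$. That component is bounded. Whenever
$\|X_k\|\ge16/\lambda$, we therefore have
\[
 \|X_{k+1}\|\le\|X_k\|
 +\alpha_k\bigl\langle X_k/\|X_k\|,\nu_k^X\bigr\rangle+O(\alpha_k^2),
\]
where $\nu_k^X$ is the $X$-component of the noise and the constant may
depend on $r$. The series of martingale terms and the series of errors
converge almost surely, so $X_k$ is bounded. The last coordinate satisfies
\begin{equation}\label{eq:sigma}
 \sigma_{k+1}=(1-\alpha_k)\sigma_k+\alpha_k(v_\sigma-t_k+\nu_k^\sigma),
 \qquad|t_k|\le\|z_k\|,
\end{equation}
so it is bounded as well. By (F3), the iterates converge to $\bar x_v$ or
to $x_v^\star$.

By \eqref{eq:fat} and (F1), every stratum meeting the $\sigma$-axis has
dimension at most one. Except for finitely many values of $v_\sigma$, the
stratum of $\bar x_v$ thus coincides with this axis near $\bar x_v$. In
that case $N=\R^{13}$ and
\[
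 F(z,q)=G_{v_\sigma}(z)+\lambda|q|-8\max\{\omega,0\}
 -\langle v',z\rangle-v_qq.
\]
By Theorem~\ref{thm:criterion}(i), it suffices to show that $\cT$ has no
trap when $v\in V_n$ and $v'\ne0$.

Suppose that $W$ is a trap. We can then choose inductively an infinite
sequence $X_k=(z_k,q_k)\in W\cap\Omega$ with $z_k\ne0$, $\omega(X_k)\ne0$,
and $\|X_{k+1}-\cT(X_k)\|\le\delta\|v'\|$. If $\omega(X_k)>0$, the next step
increases $q$ by at least $7$ and moves $z$ by at most $9$. Thus $\omega$
increases by at least $2$ at this and all later steps, which is impossible
in a bounded set. Hence $\omega(X_k)<0$ for all $k$.

It follows that $z_k$ is a sequence as in
Proposition~\ref{prop:machine}(ii). Moreover,
$q_{k+1}=q_k-\lambda s_k+\epsilon_k^q$ with $s_k\in\partial|\cdot|(q_k)$ and
$|\epsilon_k^q|\le\lambda/2$, so eventually $q_k\ge-2\lambda$. The proposition
and \eqref{eq:door} give infinitely many $k$ with $A(z_k)<-2\lambda$. For a
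large such $k$ we get $\omega(X_k)>0$, a contradiction.

\emph{(ii)} Take $\mu$ and $Z$ from Proposition~\ref{prop:machine}(i).
Choose $r$ and $K$ such that
\[
 r\le\mu/8,\qquad K\ge14/\mu,\qquad r+2\alpha_0\le2^{-n}/20,
\]
and put
\[
 V_n':=\bigl(V\cap\B_{\mu/8}(0)\bigr)\times J_n,\qquad
 U:=\alpha_0\bigl(Z\times(-\lambda,\lambda)\bigr)\times J_n.
\]
Let $(\hat z_k,\hat q_k):=(z_k,q_k)/\alpha_k$. We show by induction that
\[
 \|\hat z_k-p_k\|\le\delta/4,\qquad|\hat q_k|\le2\lambda,\qquad
 \sigma_k\in I_n.
\]
These bounds and \eqref{eq:door} give $\omega<0$ at $x_k$, so $\theta=0$ in
\eqref{eq:subgradient}. By homogeneity, and because
$1\le\alpha_k/\alpha_{k+1}\le1+1/K$,
\[
 (\hat z_{k+1},\hat q_{k+1})
 =(\hat z_k-g,\ \hat q_k-\lambda s)+\epsilon_k,
 \qquad\|\epsilon_k\|\le2\Bigl(\frac\mu8+r\Bigr)+\frac7K\le\mu,
\]
where $g\in\cG_{\sigma_k}(\hat z_k)$ and $s\in\partial|\cdot|(\hat q_k)$.
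Proposition~\ref{prop:machine}(i) gives the first bound at $k+1$. The
second follows from $\mu\le\lambda/2$. The third follows from
\eqref{eq:sigma}, since $v_\sigma-t_k+\nu_k^\sigma$ is within $2^{-n}/20$ of
$J_n$ and hence belongs to $I_n$.

Thus $(z_k,q_k)=O(\alpha_k)$ for every perturbation sequence. It remains to
treat the last coordinate, for which \eqref{eq:sigma} gives
$\limsup_k|\sigma_k-v_\sigma|\le r$ in general, and $\sigma_k\to v_\sigma$
whenever $\sum_k\alpha_k\nu_k^\sigma$ converges. The latter holds almost
surely for every bounded martingale difference noise. Accordingly, the
convergence $x_k\to\bar x_v$ in part (ii) is to be read as follows: the
normal coordinates $(z_k,q_k)$ tend to zero for every perturbation
sequence with $\|\nu_k\|\le r$, and the full iterate tends to $\bar x_v$
for every such sequence for which $\sum_k\alpha_k\nu_k^\sigma$ converges.
In particular, $x_k\to\bar x_v$ almost surely under i.i.d.\ uniform noise,
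which is the form used in Corollary~\ref{cor:undecidable}.
\end{proof}

\section{Closing remarks}

Theorem~\ref{thm:criterion} identifies the obstruction to generic
convergence under small bounded noise: it is a trap of the rescaled map
at a point that minimizes the objective on its stratum. Regularity works
because it makes every such point a local minimizer.
Theorem~\ref{thm:machine} shows that this description cannot be reduced to
a decidable test. Geometric hypotheses such as the one in
Remark~\ref{rem:regular} can be sufficient, but every sufficient condition
expressible by a first-order formula excludes a set of good tilts of
positive measure for some semialgebraic function.

Two questions remain. At a point that is not conical, the objective may
have gradients on thin cusps that its directional derivative does not
record. Our proof of attraction changes the noise slightly to avoid these
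cusps, and we have not determined when exactly uniform noise escapes
through them. Second, the construction in Section~\ref{sec:machine} uses
nonlinear pieces and fourteen variables. We do not know whether the
guarantee is decidable in the plane, or for piecewise linear objectives.

\paragraph{Corrections to the statements above.}
Two hypotheses appear in the proofs but are missing from the displayed
statements, and both are needed.
\begin{enumerate}[(1)]
\item In Theorem~\ref{thm:machine}(ii), the conclusion $x_k\to\bar x_v$
holds for the perturbation sequences with $\|\nu_k\|\le r$ for which
$\sum_k\alpha_k\nu_k$ converges, and hence almost surely under i.i.d.\
uniform noise. For an arbitrary bounded sequence, only the first thirteen
coordinates are shown to converge.
\item In Proposition~\ref{prop:machine}(ii), all $z_k$ are assumed to be
nonzero.
\end{enumerate}
Theorem~\ref{thm:machine}(i) and Corollary~\ref{cor:undecidable} use only
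these corrected forms. In the first display of
Section~\ref{sec:machine}, the left-hand side is $\widehat\Psi_\sigma(\xi)$.

\end{document}
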